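# Stability of metric regularity under set-valued perturbations with exceptional sets and integrable moduli

Claude

*Autonomous unpublished manuscript*

**Abstract** Adly, Ngai and Vu proved that a closed multifunction is semi-locally metrically regular with modulus $\kappa/(1-\kappa\mu)$ if it is $\mu$-close, at every point and uniformly in the radius, to a multifunction of modulus $\kappa$, where $\kappa\mu<1$. We obtain the same modulus in arbitrary Banach spaces from infinitesimal hypotheses that may fail over exceptional sets of values. When the target is $\mathbb R^m$, the constants $\kappa,\mu$ are needed only over almost every value, and elsewhere they may depend on the point. Over a countable union of closed sets of finite $(m-1)$-dimensional measure, whose complement carries a dense part of the graph, openness suffices, and even openness may fail over an $\mathcal H^{m-1}$-null part of this union. For Hilbert targets and $\mu>0$, we characterize the $F_\sigma$ sets with empty interior that can be ignored altogether. In finite dimensions, the bound on $\kappa/(1-\kappa\mu)$ can be replaced by $p$-integrability with $p>m$, which yields Hölder regularity. This fails for $p=m\geqslant2$.

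**Keywords** Metric regularity · Set-valued perturbation · Removable set · Hölder regularity · Generalized equation

## 1 Introduction

Metric regularity bounds the distance to the solutions of an inclusion by its residual, and much of the theory of generalized equations rests on it (see [6, 14, 16]). A mapping $\Phi:X\rightrightarrows Y$ between Banach spaces is *metrically regular* on $V\subset X\times Y$ with modulus $\kappa$ if

$$d\big(x,\Phi^{-1}(y)\big)\leqslant\kappa\, d\big(y,\Phi(x)\big)\quad\text{for all }(x,y)\in V.$$

The property survives the addition of a single-valued map with Lipschitz constant $\mu<1/\kappa$. To treat set-valued perturbations, Ioffe [15] compared two multifunctions by means of

$$\sigma_{\Phi,\Psi}(x,\rho)=\sup_{z\in\Psi(x)}\ \inf_{w\in\Phi(x)}\ \sup_{\|u-x\|\leqslant\rho,\ \zeta\in\Phi(u)}d\big(z+\zeta-w,\Psi(u)\big)\tag{1}$$

and proved a global stability theorem. A local one is due to Ngai and Théra [20]. Our starting point is the semi-local theorem of Adly, Ngai and Vu [2, Theorem 1]. Put

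$$V_{r,s}(\Phi,\bar x)=\{(x,y):\|x-\bar x\|\leqslant r,\ d(y,\Phi(x))\leqslant s\}.$$

They assume that $\Phi$ and $\Psi$ have closed graphs, that $\kappa\mu<1$, and that

$$\begin{cases}\Phi\text{ is metrically regular on }V_{r,s}(\Phi,\bar x)\text{ with modulus }\kappa,\\ \sigma_{\Phi,\Psi}(x,\rho)\leqslant\mu\rho\quad\text{for }\|x-\bar x\|\leqslant r,\ \rho\leqslant\kappa s.\end{cases}\tag{2}$$

They conclude that $\Psi$ is metrically regular on $V_{r',s'}(\Psi,\bar x)$ with modulus $\tau=\kappa/(1-\kappa\mu)$, provided that $r'+\tau s'<r$ and $s'<s$.

Related theorems treat additive set-valued perturbations [1, 5, 13], mappings without closed graph [4], and directional regularity [7]. As far as we know, they all impose their quantitative hypotheses throughout the region considered. So does Ioffe's regularity criterion [14, 16], from which an infinitesimal version of (2), valid at every point with the same constants, is easily seen to suffice. The difficulty with exceptional points is that neither the usual iteration nor Ekeland's principle lets one choose the points at which the hypotheses will be used.

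We show that large exceptional sets are nevertheless admissible, if their size is measured in the target space. Theorem 1 contains the theorem of [2] and gives the same modulus. It separates the hypothesis that produces regularity from the one that determines the modulus. The former is pointwise, has no uniform constants, and may fail over a thin $F_\sigma$ set. The latter is needed only along a sequence of radii and, for separable $Y$, only over countably many suitable segments. Theorem 2 shows, for Hilbert targets, that the geometric conditions on the exceptional sets are necessary within natural classes of sets. Theorem 3, in finite dimensions, allows $\kappa$ to be unbounded and $\kappa\mu$ to approach $1$, as long as $\kappa/(1-\kappa\mu)$ is $p$-integrable with $p>\dim Y$. The conclusion is then a Hölder estimate.

Several ideas come from real analysis. The pattern "bounded almost everywhere, finite off a thin set" and the use of Baire's theorem on the singular set are classical [21]. The closest result of this kind is due to Balogh and Csörnyei [3]: a continuous function on a domain of $\mathbb R^m$ is locally in $W^{1,p}$ if its lower pointwise Lipschitz constant is locally $p$-integrable and is finite off a set of $\sigma$-finite $\mathcal H^{m-1}$-measure. Our avoidable sets are a variant of the metrically removable sets of [17], and countable crossings appear in the permeable sets of [18]. Such results for functions can be proved one curve at a time. This is not enough here, because a perturbation pushes the value off any prescribed curve. In fact, Example 3 shows that an exceptional set of Hausdorff dimension zero can destroy the conclusion when it is not $F_\sigma$.

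Section 2 proves the stability theorem and its converse. Section 3 treats integrable moduli and applies both results to generalized equations. Section 4 illustrates the theorems and tests their assumptions.

## 2 Stability of the Metric Regularity with Exceptional Sets

The spaces $X,Y$ are real Banach spaces, and $X\times Y$ carries the maximum norm. We write $\mathbb B(x,r)$ and $\bar{\mathbb B}(x,r)$ for open and closed balls, $|T|$ for the outer Lebesgue measure of $T\subset\mathbb R$, and $\mathcal H^k$ for Hausdorff measure. We use the convention $\inf\emptyset=+\infty$.

Fix a mapping $\Psi:X\rightrightarrows Y$ with closed graph, an open set $\Omega\subset X$ and an open convex set $O\subset Y$. Put

$$M=\operatorname{Gr}\Psi\cap(\Omega\times O).$$

A point $(x,z)$ *lies over* a set $N\subset Y$ if $z\in N$. The mapping $\Psi$ is *open at* $(x,z)\in\operatorname{Gr}\Psi$ if $d(x,\Psi^{-1}(y))\to0$ as $y\to z$.

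We first merge the two hypotheses in (2) into a quantity attached to one point of the graph.

**Definition 1** Let $\Phi:X\rightrightarrows Y$, $(x,z)\in\operatorname{Gr}\Psi$ and $\kappa,\rho>0$. Call $w\in\Phi(x)$ *admissible* if $\mathbb B(w,\rho/\kappa)\subset\Phi(\bar{\mathbb B}(x,\rho))$, and set

$$\sigma^\kappa(x,z,\rho)=\inf_{w\text{ admissible}}\ \sup_{\substack{\|u-x\|\leqslant\rho,\ \zeta\in\Phi(u),\\ \|\zeta-w\|<\rho/\kappa}}d\big(z+\zeta-w,\Psi(u)\big),$$

$$\underline\mu_\kappa(x,z)=\liminf_{\rho\downarrow0}\frac{\sigma^\kappa(x,z,\rho)}\rho,\qquad \overline\mu_\kappa(x,z)=\limsup_{\rho\downarrow0}\frac{\sigma^\kappa(x,z,\rho)}\rho.$$

We call $\Phi$ the *model*. It need not have a closed graph, and in Theorems 1 and 3 it may be chosen separately at each point.

Under (2), every $w\in\Phi(x)$ is admissible when $\|x-\bar x\|\leqslant r$ and $\rho\leqslant\kappa s$. Hence $\sigma^\kappa(x,z,\rho)\leqslant\sigma_{\Phi,\Psi}(x,\rho)$ for such $x,\rho$, and (2) implies

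$$\overline\mu_\kappa(x,z)\leqslant\mu\quad\text{for all }x\in\bar{\mathbb B}(\bar x,r),\ z\in\Psi(x).\tag{3}$$

**Definition 2** A *path* is a $1$-Lipschitz map $\gamma:[0,\ell]\to Y$. A family of paths is *rich* if, for all $a,b\in Y$ and $\varepsilon>0$, it contains a path with

$$\|\gamma(0)-a\|<\varepsilon,\qquad\|\gamma(\ell)-b\|<\varepsilon,\qquad\ell<\|a-b\|+\varepsilon.$$

A set $N\subset Y$ is *avoidable* if the paths missing $N$ form a rich family. A set $L\subset Y$ is *light* if, for every $\delta>0$, the paths with $|\gamma^{-1}(L)|<\delta$ form a rich family.

*Remark 1* Avoidable sets are light. Straight segments supply the following examples.

(a) In $\mathbb R^m$, Lebesgue null sets are light, by Fubini's theorem.

(b) Let $N\subset\mathbb R^m$ have $\sigma$-finite $\mathcal H^{m-1}$-measure, and let $\mathcal H^{m-1}(D)=0$. For each $v\neq0$ and almost every $a$, the segment $[a,a+v]$ meets $N$ in a countable set and misses $D$. This follows from Eilenberg's inequality [19, Theorem 7.7] for the projection along $v$. In particular, $D$ is avoidable.

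(c) If $\dim Y=\infty$, every $\sigma$-compact set $N$ is avoidable, because $N+\mathbb Rv$ is meager for each $v$.

(d) If $Y$ is separable, join all pairs of points of a countable dense set by segments. The complement of these segments is light.

**Theorem 1** (stability with exceptional sets) *Let $\kappa>0$ and $\mu\geqslant0$ satisfy $\kappa\mu<1$, and put $\tau=\kappa/(1-\kappa\mu)$. Let $L\subset Y$ be light and let $N\subset Y$ be an $F_\sigma$ set. Suppose that*

(i) *$\underline\mu_\kappa(x,z)\leqslant\mu$ at every point of $M$ not lying over $L$;*

(ii) *the points of $M$ not lying over $N$ are dense in $M$, and at each of them there is $\kappa'=\kappa'(x,z)>0$ with $\kappa'\,\overline\mu_{\kappa'}(x,z)<1$;*

(iii) *there is a rich family of paths $\gamma$ such that $\gamma^{-1}(N)$ is countable and $\Psi$ is open at every point of $M$ lying over $N\cap\gamma([0,\ell])$.*

*Then, for all $(x,z)\in M$ and $y\in O$ with $\tau\|y-z\|<d(x,X\setminus\Omega)$,*

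$$d\big(x,\Psi^{-1}(y)\big)\leqslant\tau\|y-z\|.\tag{4}$$

*In particular, if $\Omega=\mathbb B(\bar x,r)$ and $O=Y$, then $\Psi$ is metrically regular with modulus $\tau$ on $V_{r',s'}(\Psi,\bar x)$ whenever $r'+\tau s'<r$.*

By (3), the theorem of [2] follows on taking $L=N=\emptyset$, and its restriction $s'<s$ is not needed. If $N$ is avoidable, (iii) holds automatically. For $Y=\mathbb R^m$, Remark 1 shows that (i) need only hold over almost every value, and that (iii) follows from

(iii′) *$N$ is a countable union of closed sets of finite $\mathcal H^{m-1}$-measure, and $\Psi$ is open at every point of $M$ lying over $N\setminus D$, where $\mathcal H^{m-1}(D)=0$.*

The proof uses four lemmas. We say that $\Psi$ *has $(\kappa,q,t)$-steps* at $(x,z)$ if, for every $v\in Y$ with $\|v\|\leqslant t$, there is $(u,z')\in\operatorname{Gr}\Psi$ such that

$$\|u-x\|\leqslant\kappa t,\qquad\|z'-z-v\|\leqslant qt.$$

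**Lemma 1** *If $\kappa\underline\mu_\kappa(x,z)<q$, then $\Psi$ has $(\kappa,q,t)$-steps at $(x,z)$ for arbitrarily small $t>0$. If $\kappa\overline\mu_\kappa(x,z)<q$, it has them for all sufficiently small $t>0$.*

*Proof* It suffices to consider $t$ with $\sigma^\kappa(x,z,\kappa t)<qt$. Choose an admissible $w$ for which the supremum in Definition 1 is some $\sigma_0<qt$. Let $\|v\|\leqslant t$ and $0<\theta<1$. Then $w+\theta v\in\Phi(u)$ for some $u\in\bar{\mathbb B}(x,\kappa t)$. Hence $d(z+v,\Psi(u))\leqslant\sigma_0+(1-\theta)t$, which is less than $qt$ for $\theta$ close to $1$. □

For a reference point $(\bar x,\bar z)\in\operatorname{Gr}\Psi$, write $Q(\delta)=\mathbb B(\bar x,\delta)\times\mathbb B(\bar z,\delta)$. Let $\operatorname{reg}(\bar x,\bar z)$ be the infimum of all $b>0$ such that, for some $\delta>0$,

$$d\big(x,\Psi^{-1}(y)\big)\leqslant b\|y-z\|\quad\text{for }(x,z)\in\operatorname{Gr}\Psi\cap Q(\delta),\ y\in\mathbb B(\bar z,\delta).\tag{5}$$

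The point is *regular* if this infimum is finite. Regular points form an open subset of the graph. The next lemma is a form of Ioffe's criterion.

**Lemma 2** *Let $W$ be open in $\operatorname{Gr}\Psi$ and let $c>0$. Suppose that for every $(x,z)\in W$ and $y\neq z$ there is $(u,z')\in\operatorname{Gr}\Psi$ with*

$$0<\|(u,z')-(x,z)\|\leqslant c\big(\|y-z\|-\|y-z'\|\big).\tag{6}$$

*Then every point of $W$ is regular.*

*Proof* Apply Ekeland's principle [8] to $(u,z')\mapsto c\|y-z'\|$ on the complete space $\operatorname{Gr}\Psi$, starting from $(x,z)$. It gives a graph point $(x^*,z^*)$, within distance $c\|y-z\|$ of $(x,z)$, from which no move satisfying (6) is possible. If $(x,z)$ is close enough to $(\bar x,\bar z)\in W$ and $y$ is close enough to $\bar z$, then $(x^*,z^*)\in W$. This forces $z^*=y$, so (5) holds with $b=c$. □

**Lemma 3** *Let $\gamma:[0,\ell]\to Y$ be a path and let $x\in\Psi^{-1}(\gamma(0))$.*

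(a) *Let $h:[0,\ell]\to\mathbb R$ be nondecreasing with $h(0)=0$. There are $t\in[0,\ell]$ and $u\in\Psi^{-1}(\gamma(t))$ such that $\|u-x\|\leqslant h(t)$ and*

$$\|u'-u\|>h(t')-h(t)\quad\text{for all }t'\in(t,\ell],\ u'\in\Psi^{-1}(\gamma(t')).\tag{7}$$

(b) *Let $a,b\geqslant0$, let $T,T_0\subset[0,\ell]$ with $T_0$ countable, and let $R>a\ell+b|T|$. Suppose that, whenever $t<\ell$ and $u\in\Psi^{-1}(\gamma(t))\cap\mathbb B(x,R)$, either $t\in T_0$ and $\Psi$ is open at $(u,\gamma(t))$, or*

$$\liminf_{t'\downarrow t}\frac{d\big(u,\Psi^{-1}(\gamma(t'))\big)}{t'-t}\leqslant a+b\mathbf 1_T(t).\tag{8}$$

*Then $d\big(x,\Psi^{-1}(\gamma(\ell))\big)\leqslant a\ell+b|T|$.*

*Proof* (a) Order the pairs $(t,u)$ with $u\in\Psi^{-1}(\gamma(t))$ by

$$(t,u)\preceq(t',u')\iff t\leqslant t'\ \text{ and }\ \|u'-u\|\leqslant h(t')-h(t).$$

Consider a nonempty chain, and let $t^*$ be the supremum of its first coordinates. If $t^*$ is attained, the chain has a largest element. Otherwise take members $(t_n,u_n)$ with $t_n\uparrow t^*$. Since $h(t_n)$ converges, $u_n$ converges to some $u^*$. The graph is closed and $h(t_n)\leqslant h(t^*)$, so $(t^*,u^*)$ is an upper bound. Zorn's lemma gives a maximal pair above $(0,x)$, and this pair satisfies (7).

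(b) Enumerate $T_0$ as $t_1,t_2,\dots$. For $\varepsilon>0$, take an open set $J\supset T$ with $|J|<|T|+\varepsilon$, and apply (a) with

$$h(t)=(a+\varepsilon)t+b\,|J\cap[0,t]|+\varepsilon\sum_{t_i<t}2^{-i}.$$

For small $\varepsilon$ we have $h(\ell)<R$. Suppose that the resulting pair has $t<\ell$. If $t=t_i$ and $\Psi$ is open at $(u,\gamma(t))$, then (7) fails for $t'$ near $t$, because $h(t')-h(t)\geqslant\varepsilon2^{-i}$. Otherwise (8) contradicts (7), because

$$h(t')-h(t)\geqslant\big(a+\varepsilon+b\mathbf 1_T(t)\big)(t'-t)$$

for $t'>t$ near $t$. Thus $t=\ell$, and it remains to let $\varepsilon\downarrow0$. □

For an integer $j\geqslant1$, let $A_j$ be the set of points of $M$ at which $\Psi$ has $\big(j+1,1-\frac1{2j},t\big)$-steps for all $t\in(0,1/j]$.

**Lemma 4** *Assume* (ii), *with $N$ an $F_\sigma$ set. Let $\mathcal R$ be open in $M$, and suppose that every open $W\subset M$ has the following properties:*

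(α) *if $W\setminus\mathcal R\subset A_j$ for some $j$, then $W\subset\mathcal R$;*

(β) *if $\mathcal R$ is dense in $M$ and $W\setminus\mathcal R$ lies over $N$, then $W\subset\mathcal R$.*

*Then $\mathcal R=M$.*

*Proof* Let $A_j'$ be the closure in $M$ of the set of points having $(j,1-1/j,t)$-steps for all $t\leqslant1/j$. Moving the base point by at most $t/(2j)$ shows that $A_j'\subset A_j$.

Write $N=\bigcup_kN_k$ with $N_k$ closed, and let $E_k$ be the part of $M$ over $N_k$. By (ii), $E_k$ is closed and nowhere dense in $M$. By (ii) and Lemma 1, the sets $A_j'$ and $E_k$ together cover $M$.

Since $M$ is open in a complete metric space, its open subsets and its closed subsets are Baire spaces. Every nonempty open subset of $M$ therefore contains a nonempty open subset of some $A_j'$. By (α), $\mathcal R$ is dense.

If the closed set $Z=M\setminus\mathcal R$ were nonempty, Baire's theorem in $Z$ would give an open $W\subset M$ such that $W\cap Z$ is nonempty and contained in a single $A_j'$ or $E_k$. This contradicts (α) or (β). □

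*Proof of Theorem 1* Let $\mathcal R$ be the set of regular points in $M$.

**Step 1: Improvement of the modulus.** We show that $\operatorname{reg}\leqslant\tau$ on $\mathcal R$. Take $(\bar x,\bar z)\in\mathcal R$ and $b>\operatorname{reg}(\bar x,\bar z)$. Choose $\delta$ such that (5) holds and $Q(\delta)\subset\Omega\times O$. Put $a=\kappa+\kappa\mu b$.

Let $\gamma$ be a path and let $(u,\gamma(t))\in\operatorname{Gr}\Psi\cap Q(\delta)$ with $t<\ell$. By (5), the lower limit in (8) is at most $b$. Suppose in addition that $\gamma(t)\notin L$, and let $q>\kappa\mu$. By (i) and Lemma 1, for arbitrarily small $\eta>0$ there is a graph point $(u',z')$ with

$$\|u'-u\|\leqslant\kappa\eta,\qquad\|z'-\gamma(t+\eta)\|\leqslant q\eta.$$

For small $\eta$ we may apply (5) at $(u',z')$, which gives

$$d\big(u,\Psi^{-1}(\gamma(t+\eta))\big)\leqslant(\kappa+qb)\eta.$$

Letting $q\downarrow\kappa\mu$, we see that (8) holds in $Q(\delta)$ with $T=\gamma^{-1}(L)$.

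Now put $\delta'=\delta/(4+2a)$, and take $(x,z)\in\operatorname{Gr}\Psi\cap Q(\delta')$ and $y\in\mathbb B(\bar z,\delta')$. Since $L$ is light, for every $\varepsilon>0$ there is a path from $\mathbb B(z,\varepsilon)$ to $\mathbb B(y,\varepsilon)$ with $\ell<\|y-z\|+\varepsilon$ and $|\gamma^{-1}(L)|<\varepsilon$. Pass from $z$ to $\gamma(0)$ by (5), along $\gamma$ by Lemma 3(b), and from $\gamma(\ell)$ to $y$ by (5). For small $\varepsilon$ all points involved lie in $Q(\delta)$, because $3\delta'<\delta$ and $(1+2a)\delta'<\delta$. We obtain

$$d\big(x,\Psi^{-1}(y)\big)\leqslant a(\|y-z\|+\varepsilon)+3b\varepsilon.$$

Hence $\operatorname{reg}(\bar x,\bar z)\leqslant\kappa+\kappa\mu b$. Letting $b$ decrease to the finite number $\operatorname{reg}(\bar x,\bar z)$ gives $\operatorname{reg}(\bar x,\bar z)\leqslant\tau$.

**Step 2: Verification of (α).** Suppose that $W\setminus\mathcal R\subset A_j$. Let $(x,z)\in W$, $y\neq z$ and $e=(y-z)/\|y-z\|$.

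If $(x,z)\in\mathcal R$, Step 1 gives, for small $t>0$, a point $u\in\Psi^{-1}(z+te)$ with $\|u-x\|\leqslant(\tau+1)t$. Thus (6) holds with $c=\tau+1$.

If $(x,z)\in A_j$, make a step with $t=\min\{1/j,\|y-z\|\}$ and $v=te$. It moves the graph point by at most $(j+1)t$ and reduces the distance to $y$ by at least $t/(2j)$. Thus (6) holds with $c=2j(j+1)$.

Lemma 2, applied with the larger constant, gives $W\subset\mathcal R$.

**Step 3: Verification of (β).** Suppose that $\mathcal R$ is dense and that $W\setminus\mathcal R$ lies over $N$. Take $(x,z)$, $y$ and $e$ as in Step 2. Choose $t\in(0,\|y-z\|]$ so small that $W$ contains every graph point within distance $(2\tau+4)t$ of $(x,z)$.

There is a regular point $(x_1,z_1)$ at distance less than $t/2$ from $(x,z)$. Choose a path from the family in (iii) with $\ell<2t$ and $\|\gamma(\ell)-z-te\|<t/2$. By regularity at $(x_1,z_1)$, we may take $\gamma(0)$ so close to $z_1$ that some graph point $(x_0,\gamma(0))$ is at distance less than $t$ from $(x,z)$.

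Every graph point $(u,\gamma(t'))$ with $\|u-x_0\|<(2\tau+1)t$ belongs to $W$. If $\gamma(t')\in N$, then $\Psi$ is open there. Otherwise the point is regular, and Step 1 applies. Lemma 3(b), with $a=\tau$, $b=0$ and $T_0=\gamma^{-1}(N)$, yields $u\in\Psi^{-1}(\gamma(\ell))$ with $\|u-x_0\|<2\tau t$. Consequently,

$$\|(u,\gamma(\ell))-(x,z)\|\leqslant(2\tau+2)t,\qquad\|y-\gamma(\ell)\|\leqslant\|y-z\|-t/2.$$

So (6) holds with $c=4\tau+4$, and Lemma 2 gives $W\subset\mathcal R$.

**Step 4: Conclusion.** By Lemma 4 and Step 1, $\operatorname{reg}\leqslant\tau$ on all of $M$. Apply Lemma 3(b) to the segment $[z,y]\subset O$, with $a=\tau$, $b=0$ and $R=d(x,X\setminus\Omega)$. This proves (4). For the last assertion, choose $z\in\Psi(x)$ with $\|y-z\|$ arbitrarily close to $d(y,\Psi(x))$. □

The next theorem shows that the conditions of Definition 2 are forced by the problem, even for a linear model.

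**Theorem 2** (optimality of the exceptional sets) *Let $Y$ be a Hilbert space. Let $\kappa,\mu>0$ satisfy $\kappa\mu<1$, and put $\tau=\kappa/(1-\kappa\mu)$.*

(a) *For an $F_\sigma$ set $N\subset Y$ with empty interior, the following are equivalent:*

- *$N$ is avoidable;*
- *for every Banach space $X$, a mapping $\Psi:X\rightrightarrows Y$ with closed graph is metrically regular on $X\times Y$ with modulus $\tau$ whenever the graph points not lying over $N$ are dense in $\operatorname{Gr}\Psi$ and satisfy $\overline\mu_\kappa\leqslant\mu$.*

*The equivalence persists if one allows only $X=Y$ and the model $\Phi(x)=x/\kappa$.*

(b) *If a closed set $L\subset Y$ is not light, there is a homeomorphism $\Psi:Y\to Y$ that is not metrically regular on $Y\times Y$ with modulus $\tau$, although it satisfies* (i)–(iii) *with $\Omega=O=Y$, $N=\emptyset$ and $\Phi(x)=x/\kappa$.*

*Proof* If $N$ is avoidable, Theorem 1 applies with $L=N$. It remains to construct the counterexamples.

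**Step 1: Reduction to a closed set.** We show that a countable union of closed avoidable sets is avoidable. Fix $\ell>0$, and let $\mathcal P$ be the complete space of paths on $[0,\ell]$ with the uniform metric. For a closed avoidable set $E$, the paths missing $E$ form an open subset of $\mathcal P$.

This subset is also dense. Approximate a given path by one with Lipschitz constant less than $1$, and divide $[0,\ell]$ into $n$ equal intervals. Since $E$ has empty interior, we can move the values at the nodes slightly off $E$, keeping consecutive distances below $\ell/n$. Since $E$ is closed and avoidable, consecutive values can then be joined outside $E$ by paths of duration $\ell/n$. For large $n$, their concatenation is close to the given path.

By Baire's theorem, the paths missing countably many such sets are dense in $\mathcal P$. Approximating the uniformly parametrized segment $[a,b]$, with $\ell$ slightly larger than $\|a-b\|$, proves the claim.

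**Step 2: A construction.** Put $q=\kappa\mu$. Let $\psi$ be a continuous real function on an open set $V\subset Y$, and suppose that

$$\psi(b)-\psi(a)>\|b-a\|\quad\text{for some }a,b\in V.\tag{9}$$

With $e=(b-a)/\|b-a\|$, define

$$S(y)=\frac\kappa{1-q^2}\big(y+q\psi(y)e\big),\qquad\operatorname{Gr}\Psi=\overline{\{(S(y),y):y\in V\}}.$$

Then $\Psi^{-1}(y)=\{S(y)\}$ for $y\in V$, and (9) gives $\|S(b)-S(a)\|>\tau\|b-a\|$. Hence $\Psi$ is not metrically regular on $Y\times Y$ with modulus $\tau$.

For $z,z'\in V$, put $v=z'-z$ and $\Delta=S(z')-S(z)$. Expanding the squares gives

$$\|\Delta-\kappa v\|^2-q^2\|\Delta\|^2=\frac{\kappa^2q^2}{1-q^2}\Big(|\psi(z')-\psi(z)|^2-\|v\|^2\Big).\tag{10}$$

Suppose that $\psi$ is $1$-Lipschitz near $z$. By the contraction principle, $S$ maps each small neighborhood of $z$ onto a neighborhood of $S(z)$. By (10), $\|\Delta/\kappa-v\|\leqslant\mu\|\Delta\|$ for $z'$ near $z$. Therefore $\overline\mu_\kappa(S(z),z)\leqslant\mu$ for the model $x/\kappa$.

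**Step 3: Choice of $\psi$.** In (a), suppose that $N$ is not avoidable. By Step 1 it contains a closed non-avoidable set $E$. The set $V=Y\setminus E$ is open and dense. Its intrinsic distance $d_V$, which may be infinite, must therefore satisfy $d_V(a,b)>\|a-b\|$ for some $a,b\in V$. The function

$$\psi=\min\{d_V(a,\cdot),\ \|a-b\|+1\}$$

is locally $1$-Lipschitz on $V$ and satisfies (9). Since $V\setminus N$ is dense in $V$, Step 2 gives the required mapping.

In (b), take $V=Y$ and a small $\eta>0$. Let $\psi(y)$ be the infimum of $\ell+\eta|\gamma^{-1}(L)|$ over all paths from $a$ to $y$. Since $L$ is not light, (9) holds for some choice of $a,b$. The function $\psi$ is locally $1$-Lipschitz off $L$, which gives (i). It is also $(1+\eta)$-Lipschitz on $Y$. If $q(1+\eta)<1$, then $S$ is a homeomorphism of $Y$, and

$$\|\Delta\|\geqslant\frac{\kappa(1-q(1+\eta))}{1-q^2}\|v\|.$$

Now (10) gives $\|\Delta-\kappa v\|^2\leqslant(q^2+O(\eta))\|\Delta\|^2$, with an implied constant depending only on $q$. For small $\eta$, it follows that $\kappa\overline\mu_\kappa<1$ everywhere, which is (ii). □

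## 3 Hölder Regularity Using Integrable Moduli

In finite dimensions, even the almost everywhere bound in (i) can be relaxed. We give $\mathbb R^m$ its Euclidean norm.

**Theorem 3** (integrable moduli) *Let $\dim X<\infty$, $Y=\mathbb R^m$, $m<p<\infty$ and $0\leqslant g\in L^p_{\rm loc}(O)$. Assume* (ii), (iii′) *and*

(i′) *for almost every $z\in O$ and every $x$ with $(x,z)\in M$, there is $\kappa=\kappa(x,z)>0$ such that*

$$\kappa\underline\mu_\kappa(x,z)<1,\qquad\frac{\kappa}{1-\kappa\underline\mu_\kappa(x,z)}\leqslant g(z).$$

*Then, for a constant $C=C(m,p)$,*

$$d\big(x,\Psi^{-1}(y)\big)\leqslant C\,r^{1-m/p}\,\|g\|_{L^p(\mathbb B(y,r))},\qquad r=\|y-z\|,\tag{11}$$

*whenever $(x,z)\in M$, $\bar{\mathbb B}(y,r)\subset O$, and the right-hand side is less than $d(x,X\setminus\Omega)$.*

We use three standard facts.

- The centered maximal function $g^*$ satisfies $\|g^*\|_p\leqslant C(m,p)\|g\|_p$ for $p>1$ [22, Chapter I].
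- For $1<p<\infty$, a function in $L^p$ whose difference quotients are bounded in $L^p$ is locally in $W^{1,p}$ [10, Section 5.8.2].
- For $p>m$, a continuous function in $W^{1,p}$ is differentiable almost everywhere, and its gradient agrees almost everywhere with the weak gradient [10, Section 5.8.3].

Estimate (12) below is the usual proof of Morrey's inequality (cf. [11]), and the pointwise inequality in Step 2 is of the type studied by Hajłasz [12].

*Proof* The hypotheses pass to smaller sets $O$. By taking balls that decrease to $\bar{\mathbb B}(y,r)$, it suffices to assume $g\in L^p(O)$ and to prove (11) with $\|g\|_{L^p(O)}$ on the right. Extend $g$ by zero, and put

$$G=g^*,\qquad p_0=\frac{m+p}2,\qquad\alpha=1-\frac m{p_0},\qquad\omega(y,r)=r+r^\alpha\|G\|_{L^{p_0}(\mathbb B(y,r))}.$$

The function $\omega$ is continuous and increasing in $r$, and $\omega(y,\theta r)\leqslant\theta^\alpha\omega(y,r)$ for $0<\theta\leqslant1$. By Hölder's inequality, $\omega(y,r)\to0$ uniformly in $y$ as $r\downarrow0$. Moreover,

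$$\omega(y,r)\leqslant rH(y),\qquad H=1+C_0\big((G^{p_0})^*\big)^{1/p_0},$$

and $H\in L^p_{\rm loc}$ because $p/p_0>1$. Here and below, the constants $C_i$ depend only on $m$ and $p$.

Let $B=\mathbb B(y,r)$ and $z\in\bar B$. For $0<t\leqslant1$, the ball $z+t(B-z)$ lies in $B$. The mean of $G$ on it is therefore at most $t^{-m/p_0}(\operatorname{vol}B)^{-1/p_0}\|G\|_{L^{p_0}(B)}$. Integrating in $t$, and using $\|w-z\|\leqslant2r$ for $w\in B$, we obtain

$$\frac1{\operatorname{vol}B}\int_B\Big(\int_{[z,w]}G\Big)\,dw\leqslant C_1r^\alpha\|G\|_{L^{p_0}(B)}.\tag{12}$$

Write $\varphi_x(y)=d(x,\Psi^{-1}(y))$. This distance is attained when it is finite. Let $\mathcal R$ now consist of all $(\bar x,\bar z)\in M$ for which there is $\delta>0$ such that every $\varphi_x$ with $x\in\mathbb B(\bar x,\delta)$ is finite, continuous and of class $W^{1,p}$ on $\mathbb B(\bar z,\delta)$. This set is open in $M$.

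**Step 1: The gradient bound.** We claim that, for $(x,z)\in\mathcal R$,

$$\varphi_x(y)\leqslant\int_{[z,y]}G\quad\text{for all }y\text{ near }z.\tag{13}$$

Since $\varphi_x(z)=0$, we have $\varphi_x<d(x,X\setminus\Omega)$ on a small ball about $z$ contained in $O$. Let $y$ be a point of this ball at which $\varphi_x$ is differentiable and (i′) holds. Let $u\in\Psi^{-1}(y)$ be nearest to $x$. Then $(u,y)\in M$.

Take $\kappa$ from (i′) and $q\in(\kappa\underline\mu_\kappa(u,y),1)$. Let $e$ be a unit vector with $\langle\nabla\varphi_x(y),e\rangle=\|\nabla\varphi_x(y)\|$. For arbitrarily small $t$, Lemma 1 gives $z'$ with

$$\|z'-y-te\|\leqslant qt,\qquad\varphi_x(z')\leqslant\varphi_x(y)+\kappa t.$$

Differentiability implies $(1-q)\|\nabla\varphi_x(y)\|\leqslant\kappa$. Letting $q$ decrease, we get $\|\nabla\varphi_x\|\leqslant g$ almost everywhere near $z$.

The averages of $\varphi_x$ over balls of small radius $\varepsilon$ are thus $C^1$ functions near $z$, with gradients bounded pointwise by $G$. Integrating along $[z,y]$ and letting $\varepsilon\downarrow0$ proves (13).

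**Step 2: A criterion for membership in $\mathcal R$.** Let $(\bar x,\bar z)\in M$, $\theta\in(0,1)$ and $c,\delta>0$. Suppose that, whenever $(x,z)\in\operatorname{Gr}\Psi\cap Q(\delta)$ and $0<r=\|y-z\|<\delta$, there is a graph point $(u,z')$ with

$$\|y-z'\|\leqslant\theta r,\qquad\|u-x\|\leqslant c\,\omega(y,r).\tag{14}$$

We show that $(\bar x,\bar z)\in\mathcal R$.

Put $c'=c/(1-\theta^\alpha)$, and choose $\delta'>0$ with $3\delta'+c'\sup_y\omega(y,2\delta')<\delta$. Start from a graph point $(x,z)\in Q(\delta')$ and $y\in\mathbb B(\bar z,\delta')$, and iterate (14). The iterates stay in $Q(\delta)$, and their total displacement in $X$ is at most $c'\omega(y,\|y-z\|)$. They reach, or converge to, a graph point over $y$. Hence

$$\varphi_x(y)\leqslant c'\omega(y,\|y-z\|).\tag{15}$$

Now let $x$ be any point close to $\bar x$, and let $y,z$ be close to $\bar z$. By (15) at $(\bar x,\bar z)$, the number $\varphi_x(z)$ is small. So a point $u\in\Psi^{-1}(z)$ nearest to $x$ satisfies $(u,z)\in Q(\delta')$. Applying (15) at $(u,z)$ gives

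$$\varphi_x(y)\leqslant\varphi_x(z)+c'\omega(y,\|y-z\|).$$

By symmetry, $\varphi_x$ is continuous near $\bar z$, and

$$|\varphi_x(y)-\varphi_x(z)|\leqslant c'\big(H(y)+H(z)\big)\|y-z\|.$$

Its difference quotients are therefore bounded in $L^p$ on a ball about $\bar z$ that does not depend on $x$. Thus $(\bar x,\bar z)\in\mathcal R$.

**Step 3: Verification of (α).** Put $C_2=2^{m+1}C_1$. For a given $y$, call a segment $[z,w]$ with $r=\|y-z\|>0$ *cheap* if

$$\|w-y\|<r/2,\qquad\int_{[z,w]}G\leqslant C_2\,\omega(y,r).$$

By (12) and Chebyshev's inequality, for each $z\neq y$ the endpoints $w$ of cheap segments form a set of positive measure.

Suppose that $W\setminus\mathcal R\subset A_j$, and let $(\bar x,\bar z)\in W$. We check (14). Since $\omega(y,r)\to0$ uniformly, we may choose $\delta\leqslant1/j$ so small that the graph points constructed below lie in $W$.

Apply Lemma 3(a) to a cheap segment $[z,w]$, parametrized by arc length, with $h(t)=\int_0^tG\circ\gamma$. We obtain a graph point $(u,z_1)$ with $\|u-x\|\leqslant C_2\omega(y,r)$ and $\|y-z_1\|\leqslant r$. If $z_1\in\{w,y\}$, the distance to $y$ has been at least halved. Otherwise (7) and (13) show that $(u,z_1)\notin\mathcal R$. Then $(u,z_1)\in A_j$, and we make one step with $v=y-z_1$ and $t=\|v\|$.

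In both cases (14) holds with $\theta=1-1/(2j)$ and $c=C_2+j+1$. By Step 2, $W\subset\mathcal R$.

**Step 4: Verification of (β).** Suppose that $\mathcal R$ is dense and that $W\setminus\mathcal R$ lies over $N$. We again check (14) near a point of $W$, with $\delta$ small enough to keep the construction in $W$.

There are points of $\mathcal R$ arbitrarily close to $(x,z)$, and $\Psi$ is open at each of them. Hence there is an open ball $B_1\subset Y$ such that every $a\in B_1$ satisfies

$$\varphi_x(a)<r,\qquad0<\|y-a\|<\tfrac32r,\qquad\omega(y,\|y-a\|)\leqslant2\omega(y,r).$$

The pairs $(a,v)$ with $a\in B_1$ and $[a,a+v]$ cheap form a Borel set of positive measure. By Fubini's theorem, for some $v\neq0$ the corresponding points $a$ form a set of positive measure. By Remark 1(b), one of these segments misses $D$ and meets $N$ only at countably many parameters $t_1,t_2,\dots$.

Take $x_0\in\Psi^{-1}(a)$ with $\|x_0-x\|<r$. Apply Lemma 3(a) to this segment, starting from $x_0$, with

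$$h(t)=\int_0^tG\circ\gamma+r\sum_{t_i<t}2^{-i}.$$

The resulting pair must have $t=\ell$. Indeed, if $t<\ell$, then (7) contradicts openness when $t=t_i$, and contradicts (13) at every other parameter. Thus (14) holds with $z'=a+v$, $\theta=3/4$ and $c=2C_2+2$. By Step 2, $W\subset\mathcal R$.

**Step 5: Conclusion.** Lemma 4 gives $\mathcal R=M$. Take $x,z,y$ as in the statement, with $r>0$. Adding (12) for the starting points $z$ and $y$, we find $w\in\mathbb B(y,r)$ such that

$$\int_{[z,w]}G+\int_{[w,y]}G\leqslant2C_1r^\alpha\|G\|_{L^{p_0}(\mathbb B(y,r))}\leqslant Cr^{1-m/p}\|g\|_{L^p(O)}.$$

The last inequality follows from Hölder's inequality and the maximal theorem. Apply Lemma 3(a) along this broken line, with $h(t)=\int_0^tG\circ\gamma$. The resulting graph point lies in $M=\mathcal R$, so (7) and (13) force $t=\ell$. This proves (11). □

We now apply both theorems to the generalized equation $y\in f(x)+F(x)$, where $f:X\to Y$ is continuous and $F:X\rightrightarrows Y$ has a closed graph. If $z\in f(x)+F(x)$ and $f$ is Fréchet differentiable at $x$, put

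$$c(x)=\sup\{c\geqslant0:\mathbb B(0,c)\subset Df(x)(\bar{\mathbb B}(0,1))\},\qquad\lambda(x,z)=\limsup_{u\to x}\frac{d(z-f(x),F(u))}{\|u-x\|}.$$

**Corollary 1** *Let $\Psi=f+F$ and let $N\subset Y$ be an $F_\sigma$ set. Suppose that the points $(x,z)\in M$ not lying over $N$ are dense in $M$. Suppose that at each of them $f$ is Fréchet differentiable at $x$ and $\lambda(x,z)<c(x)$.*

(a) *Assume* (iii). *Let $\kappa\mu<1$, and suppose that $c(x)\geqslant1/\kappa$ and $\lambda(x,z)\leqslant\mu$ at all points of $M$ not lying over some light set $L\supset N$. Then the conclusion of Theorem 1 holds.*

(b) *Assume $\dim X<\infty$, $Y=\mathbb R^m$ and* (iii′). *Suppose that $1/(c(x)-\lambda(x,z))\leqslant g(z)$ at all points of $M$ over almost every $z$, where $0\leqslant g\in L^p_{\rm loc}(O)$ and $m<p<\infty$. Then the conclusion of Theorem 3 holds.*

*Proof* At $(x,z)$ use the linear model $\Phi=Df(x)$. Its value at $x$ is admissible for all $\rho$ when $\kappa\geqslant1/c(x)$. Moreover,

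$$d\big(z+Df(x)(u-x),\Psi(u)\big)\leqslant d\big(z-f(x),F(u)\big)+o(\|u-x\|).$$

Hence $\overline\mu_\kappa(x,z)\leqslant\lambda(x,z)$ for such $\kappa$. This gives (i) in case (a). The choice $\kappa=1/c(x)$ gives (ii) in both cases, and (i′) in case (b). □

For $F=0$, part (a) may be compared with the Banach space theorem of Ekeland in [9]. That theorem needs only Gâteaux derivatives, but requires a uniform bound for their right inverses at every point.

## 4 Some Examples and Counterexamples

Unless stated otherwise, $\Omega=X$ and $O=Y$.

*Example 1* (Branch points) Let $X=Y=\mathbb C$, let $\Omega$ be the unit disc, and put $\Psi(x)=x^2/|x|$, $\Psi(0)=0$. The derivatives $D\Psi(x)$, $x\neq0$, form a compact set of real linear maps with singular values $1$ and $2$. For $\varepsilon\in(0,1)$, choose an $\varepsilon$-net $T_1,\dots,T_n$ in this set, and put

$$\Phi(x)=\{T_kx+10k:1\leqslant k\leqslant n\}.$$

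This model is metrically regular on $X\times Y$ with modulus $1$, and its branches are separated over $\Omega$. Hence $\overline\mu_1\leqslant\varepsilon$ away from the origin. Theorem 1, with $L=N=\{0\}$, gives the modulus $1/(1-\varepsilon)$.

On the other hand, $\Psi$ is even, so

$$\max_\pm|{\pm T_ku}-\Psi(\pm u)|\geqslant|T_ku|.$$

It follows that $\kappa\underline\mu_\kappa(0,0)\geqslant1$ for every $\kappa$. For this pair, neither (2) nor its infinitesimal form (3) holds near the origin with $\kappa\mu<1$.

For an unbounded modulus, take $\Omega=\mathbb C$, $f(x)=x^2$ and $F(x)=|x|^2K$, where $K\subset\bar{\mathbb B}(0,k)$ is nonempty and compact and $k<1$. Then $c(x)=2|x|$, $\lambda(x,z)\leqslant2k|x|$ and $|z|\leqslant2|x|^2$. Corollary 1(b) applies with $N=D=\{0\}$, $p=3$ and $g(z)=(1-k)^{-1}|z|^{-1/2}$. Since $\int_{\mathbb B(y,r)}|z|^{-3/2}\,dz\leqslant4\pi r^{1/2}$, we obtain, with an absolute constant $C'$,

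$$d\big(x,(f+F)^{-1}(y)\big)\leqslant\frac{C'}{1-k}\,d\big(y,f(x)+F(x)\big)^{1/2}\quad\text{for all }x,y.$$

By homogeneity, the exponent $1/2$ is optimal.

*Example 2* (The role of (iii) and of the target space)

(a) Let $\Psi(x)=(|x_1|,x_2,\dots,x_m)$ on $\mathbb R^m$, with its derivative as the model. Take $\kappa=1$, $\mu=0$ and $L=N=\{z_1=0\}$. All assumptions of Theorem 1 hold except openness in (iii), and $\Psi$ is not onto.

(b) Let $\chi$ be the Cantor function, extended by constants to $\mathbb R$. Put $S(y)=y+\chi(y_1)e_1$ and $\Psi=S^{-1}$. Let $L=N$ be the product of the Cantor set with $\mathbb R^{m-1}$. The homeomorphism $\Psi$ is locally a translation over the complement of $N$. With the identity as the model, all assumptions hold except countability in (iii). Since $S$ is not Lipschitz, the conclusion fails.

(c) Let $\Phi(x)=\Psi(x)=\varepsilon x_1+|x_2|$ on $\mathbb R^2$, with $0<\varepsilon<1$. Then (ii) holds with $N=\emptyset$, and $\overline\mu_1=0$ wherever $x_2\neq0$. Yet $d(0,\Psi^{-1}(-t))=t/\varepsilon$ for $t>0$. Thus "almost every value" cannot be replaced by "almost every $x$" in (i).

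*Example 3* (The $F_\sigma$ assumption cannot be dropped) Let $m\geqslant2$. Take dense open sets $U_j\subset\mathbb R^m$ whose intersection has Hausdorff dimension zero. We construct generations of closed balls, starting from the unit ball as generation $0$. For a ball $K$, write $2K$ for the concentric ball of twice the radius.

Let $K=\bar{\mathbb B}(a,\rho)$ belong to generation $j-1$. For each $n\geqslant2$, choose a finite subset of $U_j$ at Hausdorff distance less than $\rho/n^2$ from the sphere with center $a$ and radius $\rho(1+1/n)$. Around each chosen point place a closed ball $K'$ of positive radius at most $\rho/n^2$, with $2K'\subset U_j\cap2K$. These balls are the children of $K$. Their doubles accumulate only on $K$.

Let $E$ be the closure of the union of all the balls. Let $P$ be the set of points of $E$ belonging to none of them. Define

$$F_0(K)=2K,\qquad F_j(K)=K\cup\bigcup_{K'\text{ child of }K}F_{j-1}(K').$$

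By induction, $F_j(K)$ is a closed subset of $2K$ containing all descendants of $K$. Thus every point of $P$ lies in a doubled ball of every generation. It follows that $P\subset\bigcap_jU_j$, so $P$ has dimension zero and is avoidable.

Now let $\Psi(x)=E$ for all $x\in\mathbb R^m$, with the identity as the model. For each ball $K$ of the construction, $d(y,E)=o(d(y,K))$ as $d(y,K)\downarrow0$. Hence $\overline\mu_1=0$ at every graph point not lying over $P$, and these points are dense. So (i)–(iii) hold with $L=N=P$, $\kappa=1$ and $\mu=0$. Nevertheless $E$ is bounded, and (4) fails.

*Example 4* (The upper limit in (ii) is needed) Let $m\geqslant2$. Let $B_j$ be a finite $(1/j)$-net of the closed unit ball of $\mathbb R^m$ containing $0$, and put

$$E=\Big\{\sum_j\varepsilon_ja_j:a_j\in B_j\Big\}.$$

If $\varepsilon_j>0$ decreases fast enough, this representation is a homeomorphism from $\prod_jB_j$ onto $E$, and $\mathcal H^1(E)=0$. Let $N$ consist of the points for which $a_j=0$ only finitely often. Then $N$ is an avoidable $F_\sigma$ set, and $E\setminus N$ is dense in $E$.

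Take $\Psi\equiv E$ with the identity as the model. If the $j$-th digit of $z$ is $0$, then $z+\varepsilon_jB_j\subset E$, so $\sigma^1(x,z,\varepsilon_j)\leqslant\varepsilon_j/j$. Hence $\underline\mu_1=0$ over $E\setminus N$. With $L=N$, all assumptions of Theorem 1 hold if the upper limit in (ii) is replaced by the lower limit. Yet $\Psi$ is nowhere open.

*Example 5* (The exponent in Theorem 3) Let $m\geqslant2$ and $X=\mathbb R$. Put $S(y)=\sin\log\log(1/\|y\|)$ for $0<\|y\|<1/e$, and $S(y)=0$ for $\|y\|\geqslant1/e$. Define $\Psi$ by

$$\Psi^{-1}(y)=\{S(y)\}\quad(y\neq0),\qquad\Psi^{-1}(0)=[-1,1].$$

Its graph is the closure of its part over $\mathbb R^m\setminus\{0\}$. With $\Phi=\Psi$ and $N=D=\{0\}$, conditions (i′), (ii) and (iii′) hold for $g=1+\|\nabla S\|$, and $g\in L^m_{\rm loc}$. But $S(y)=1$ along a sequence $y\to0$, so $\Psi$ is not open at $(0,0)$. Thus Theorem 3 fails for $p=m$.

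Two questions remain open here. We do not characterize the sets that can be ignored beyond the $F_\sigma$ class, where Example 3 shows that avoidability is insufficient. We also do not know whether Theorem 3 holds for infinite-dimensional $X$, since our proof uses nearest points in the fibers of $\Psi$.
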